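# Bounding the congestion of static local failover in undirected networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust validation certifies a network design on the premise that traffic is re-routed optimally, with full knowledge of the failures. We ask what such a certificate guarantees when forwarding rules are fixed in advance, and each router keeps no state and sees only its own links. We consider undirected networks with $n$ nodes, $m$ links and integer capacities up to $C$. Routers may rewrite packet headers, and load is measured in expectation.

Our main result is that a small margin in the number of failures makes local rules nearly as good as global re-routing. For every $f$ and $0<\varepsilon\le1$, we construct randomized rules with logarithmic-size headers. For every demand, their maximum link utilization under $f$ link failures is within a factor $O(\varepsilon^{-2}\log^3 n\log(mC))$ of the worst case of optimal re-routing under $(1+\varepsilon)f$ failures. The factor does not depend on $f$.

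With no margin, a second scheme, whose headers list the failures a packet has met, is within $O((f+1)\log n)$ of the optimum in each individual scenario. For that comparison, we show that every local scheme can be forced to lose $\Omega(f/\log f)$.

## 1 Introduction

A wide-area network must carry its traffic through combinations of failures that are too numerous to plan for one at a time. Chang, Rao and Tawarmalani [10] showed how to bound the maximum link utilization (MLU) over all these combinations. Their failure model lets the network respond to each scenario with an optimal multi-commodity flow, and they found that restricted responses give more pessimistic bounds.

This raises the question of how much the flexibility can be worth. For uncertain demands the answer is known. Räcke [26] proved that every undirected network has one fixed routing that is within $O(\log n)$ of the optimum for all demands. For failures we know of no counterpart. Existing congestion guarantees for local failover concern highly connected topologies or special traffic patterns [4, 5, 13].

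In this paper, we give such guarantees for every undirected topology, capacity assignment and demand. We allow only a weak form of adaptation. No failure is announced and no table is updated. A packet learns of a failed link only by arriving at one of its ends.

We first show that a design validated for slightly more failures than actually occur can be operated this way. Suppose $f$ links fail, and optimal re-routing could absorb any $k$ further failures. Then local rules lose a factor of
$$O\big(\lceil f/(k+1)\rceil^2\log^3n\,\log(mC)\big).$$
With a margin of one percent, this is polylogarithmic however large $f$ is. The packet performs a random walk between failures and does not need to remember any of them.

We next remove the margin. A single configuration, computed without knowing $f$, is within $O((f+1)\log n)$ of optimal re-routing for every demand and every set of $f$ failed links. Here packets record the failures they meet. The case $f=0$ is Räcke's bound.

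Finally, we show that the dependence on $f$ in this second result is optimal up to a logarithmic factor, even for schemes that know the demand and have unlimited headers.

## 2 Motivation

### 2.1 What validation assumes

**Global knowledge.** In the failure case study of [10], the routing may depend on the entire failure set. To realize it, a controller must collect the failures, solve a linear program and install the result. Until then, traffic follows preconfigured rules, about which the certificate says nothing.

**Bypasses.** The reformulation in §4.2 of [10] lets the traffic of a failed link travel on a bypass. The bypasses are still chosen jointly, with the scenario known. We want to choose them without that knowledge.

### 2.2 Why failures are harder than demands

**Searching consumes capacity.** A packet may take a detour, find it blocked and return. Many packets may waste capacity on the same link in this way, even when each has an uncongested route available.

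**The benchmark changes.** The loss of one large link can make a good routing of the intact network useless. We must compete with the best routing of the surviving network, which no router knows.

## 3 Formalizing local failover

### 3.1 Networks and benchmarks

Let $G=(V,E)$ be a connected undirected network with $n\ge2$ nodes and $m\ge2$ links. Parallel links are allowed, and loops are not. Each link $e$ has an integer capacity $c_e\in[1,C]$, and $c(A)$ is the total capacity of a link set $A$. Put
$$L=1+\lceil\log_2c(E)\rceil=O(\log(mC)).$$
A *word* is $O(\log(m+L))$ bits, and *polynomial* means polynomial in $m+L$.

A demand $d$ specifies traffic $d_{st}\ge0$ for each pair $s\ne t$. For $S\subseteq V$, let $\delta(S)$ be the set of links with exactly one end in $S$. Let $d(S)$ be the total demand of the pairs that $S$ separates.

Given a set $F$ of failed links, we call the other links *live*. Let $\mathrm{OPT}(F,d)$ be the least MLU of a multi-commodity flow that routes $d$ on the live links. It is infinite if no such flow exists. The benchmark with *margin* $k$ is
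$$\mathrm{OPT}_k(F,d)=\max_{|F'|\le k}\mathrm{OPT}(F\cup F',d).$$
For a set $\mathcal D$ of demands, the validation problem of [10] with $j$ failures has value
$$U^*_j=\sup_{d\in\mathcal D}\ \max_{|F|\le j}\mathrm{OPT}(F,d).$$

### 3.2 Local schemes

A *local scheme* gives each router a forwarding rule before $F$ and $d$ are chosen. The rule reads the packet's header and the status of the router's own links, and it may use random bits. It returns a live outgoing link and a new header. Routers retain nothing from one packet to the next. The set $F$ stays fixed while a packet is in transit.

The load of a link $g$ is
$$\sum_{s,t}d_{st}\,\mathbb E[\text{number of times a packet from $s$ to $t$ crosses }g].$$
Every crossing counts, including those made while backtracking. We write $\mathrm{MLU}(F,d)$ for the largest ratio of load to capacity. We define it to be infinite unless every pair with positive demand is delivered with probability one.

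### 3.3 Tunnels and protection cycles

A *routing tree* $T$ is a tree whose leaves are the nodes of $G$. Each internal tree node is mapped to a node of $G$. Each tree edge $a$ is mapped to a path $Q_a$ in $G$ between the images of its ends.

The *tunnel* $P(u,v)$ is the walk obtained by concatenating these paths along the tree path from $u$ to $v$. The *protection cycle* $Z_e$ of a link $e=uv$ is the closed walk formed by $e$ and $P(v,u)$.

For a walk $P$, let $|P|_g$ count its crossings of link $g$, and let $|P|_J=\sum_{g\in J}|P|_g$. Define
$$w_g=\sum_{e\in E}c_e|Z_e|_g.$$

We use the following theorem of Räcke [26]; see also [1]. *For any positive capacities, one can compute in polynomial time a distribution on polynomially many routing trees such that $\mathbb E\sum_{e=uv}c_e|P(u,v)|_g\le O(\log n)\,c_g$ for every link $g$.* Adding the contribution of $g$ to its own cycle gives
$$\mathbb E[w_g]\le\alpha c_g\qquad\text{for all }g,\tag{1}$$
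for an integer $\alpha=O(\log n)$ that depends only on $n$.

Tunnels have three properties that we need.

- **(T1)** For every link set $J$, the function $|P(u,v)|_J$ satisfies the triangle inequality.
- **(T2)** $|P(u,v)|_J+|P(v,z)|_J\equiv|P(u,z)|_J\pmod2$.
- **(T3)** If $d(S)\le\gamma\,c(\delta(S))$ for all $S$, then $\sum_{s,t}d_{st}|P(s,t)|_g\le\gamma w_g$.

The first two hold because $|P(u,v)|_J$ is the distance in $T$ when each edge $a$ has length $|Q_a|_J$. For the third, let $S_a$ be the set of leaves on one side of $a$. The sum in (T3) equals $\sum_a|Q_a|_g\,d(S_a)$, and $\sum_a|Q_a|_g\,c(\delta(S_a))\le w_g$.

## 4 Making local failover efficient

We describe the scheme with a margin in §4.1 and the scheme without one in §4.2. Complete proofs are in the Appendix.

### 4.1 Failover with a margin

Fix integers $1\le f\le m$ and $0\le k\le m$, and put
$$\beta=\lceil f/(k+1)\rceil,\qquad\gamma=8\alpha\beta.$$

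**Rounds.** A packet works in rounds $i=0,1,2,\dots$, each of which starts at its source $s$. Round $i$ uses the parameters
$$\tau_i=2^{L-i},\qquad\lambda_i=(k+1)\tau_i.$$
It treats link $e$ as having the truncated capacity $\min(c_e,\tau_i)$. The source draws a fresh tree from Räcke's distribution for these capacities.

The tree defines a family of weighted walks, which we call *lines*. The packet's own tunnel $P(s,t)$ has weight $\lambda_i$. Each protection cycle $Z_e$ has weight $\min(c_e,\tau_i)$.

**Excursions.** The packet sets out along its own tunnel and obeys three rules.

1. It follows its current line, in its current direction, as long as the next link is live.
2. If it is blocked at router $v$, then $v$ lists every crossing, by any line, of a failed link incident to $v$. It picks one crossing with probability proportional to the weight of its line. The packet joins that line at the $v$ side of the crossing and moves away from the crossing.
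3. The excursion ends when the packet, travelling on its own tunnel, arrives at either end of that tunnel. At the $t$ end it is delivered.

After $2\gamma$ unsuccessful excursions, the packet begins the next round.

**State.** For $i\ge L$ all truncated capacities equal $\tau_i$. These rounds differ only by a common scale factor, so they use the same trees and the same forwarding probabilities. Routers therefore store $L+1$ distributions. The header holds $s$, $t$, $\min(i,L)$, the index of the tree, an excursion counter, and the current line, position and direction.

**Proposition 1.** *Suppose $|F|\le f$ and $\mathrm{OPT}_k(F,d)\le1$. Let the demand entering round $i$ be $d'\le d$, with total at most $\gamma\lambda_i$. Then:*

*(a) the round puts expected load at most $8\gamma^2\alpha\min(c_g,\tau_i)$ on each link $g$;*

*(b) the expected demand that it leaves undelivered is at most $\gamma\lambda_i/2$.*

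The proof views an excursion as a random walk on an electrical network whose nodes are the ends of the failed links. Truncation keeps the total conductance of this network small. The margin ensures that, for most of the remaining demand, every cut between source and destination is large. Together these give a small effective resistance, so few excursions suffice. Summing over the rounds gives our main result.

**Theorem 1.** *For every network as in §3.1 and all $1\le f\le m$ and $0\le k\le m$, one can compute in polynomial time a randomized local scheme with polynomial-size tables and headers of $O(1)$ words. For every demand $d$ and every $F$ with $|F|\le f$, it satisfies*
$$\mathrm{MLU}(F,d)\le512\,\alpha^3\beta^2(L+2)\,\mathrm{OPT}_k(F,d),$$
*where $\alpha=O(\log n)$, $\beta=\lceil f/(k+1)\rceil$ and $L=O(\log(mC))$.*

### 4.2 Failover without a margin

For $k=0$, the bound of Theorem 1 is quadratic in $f$. We obtain a linear bound by letting the packet search a sparse random family of protection cycles.

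**When a family of cycles suffices.** Fix a routing tree and a failure set $F$. The *signature* of a pair is the vector
$$\sigma(u,v)=\big(|P(u,v)|_h\bmod2\big)_{h\in F}\in\mathbb F_2^F.$$
For a link $e=uv$, write $\sigma(e)=\sigma(u,v)$. A link set $B$ *covers* a pair if the pair's signature lies in the span of $\{\sigma(e):e\in B\setminus F\}$. Let $u(B)$ be the total capacity of the live links whose pair of ends is not covered by $B$.

**Proposition 2.** *If $B$ covers $(s,t)$, then the links of $P(s,t)$ and of the cycles $Z_e$, $e\in B$, contain a live path from $s$ to $t$. If $\mathrm{OPT}(F,d)\le1$, the total demand of the pairs not covered by $B$ is at most $u(B)$.*

A *$\theta$-sample* contains each link $e$ independently with probability $1-\exp(-\theta c_e)$. Let $\bar u(\theta)$ be the expectation of $u(B)$ for a $\theta$-sample $B$.

**Proposition 3.** *The function $\bar u$ is nonincreasing, and $\int_0^\infty\bar u(\theta)\,d\theta\le|F|$.*

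Searching a $\theta$-sample costs each packet an amount proportional to $\theta$. Proposition 3 says that little traffic needs a large $\theta$.

**Schedules.** Put $\theta_i=2^i/c(E)$. A *schedule* is a sequence of link sets $B_0,\dots,B_L$ with $B_0=\emptyset$ and $B_L=E$. In a *random schedule*, the other $B_i$ are independent $\theta_i$-samples. Given a schedule, a tree, a failure set and a link $g$, define
$$A_i=\sum_{e\in B_i}|Z_e|_g,\qquad Y=\sum_{i=1}^LA_i\,u(B_{i-1}).$$
We use Räcke's distribution for the original capacities.

**Proposition 4.** *In expected polynomial time one can generate a polynomial-length list of schedules that, with probability at least $1-2^{-m}$, has the following property. For every tree in the distribution, every $F\subseteq E$ and every link $g$, the average of $Y$ over the list is at most $(8|F|+5)w_g$.*

**The scheme.** The source tags the packet with a random tree and an independent, uniformly chosen schedule from the list. Let $H_i$ consist of the links on $P(s,t)$ and on the cycles $Z_e$, $e\in B_i$. The packet keeps the set $D$ of failed links that it has tried to use. It runs stages $i=0,\dots,L$.

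- If $H_i\setminus D$ contains no path from $s$ to $t$, it skips the stage.
- Otherwise, it performs a depth-first search of $H_i$ from $s$, trying links in a fixed order. It moves only to a node not yet visited in this search, or back to its parent. The search ends at $t$, or ends unsuccessfully at $s$.

The header holds $s$, $t$, the tag, $D$ and a hop count. Any router can reconstruct the state of the search from these.

**Theorem 2.** *Every network as in §3.1 has a local scheme with polynomial-size tables such that, for every demand $d$ and every failure set $F$,*
$$\mathrm{MLU}(F,d)\le(18|F|+12)\,\alpha\,\mathrm{OPT}(F,d),\qquad\alpha=O(\log n).$$
*Headers have $O(|F|+1)$ words, and a packet makes at most $2n(|F|+1)$ hops. Forwarding is deterministic once the source has chosen the tag. A randomized algorithm constructs such a scheme in expected polynomial time, with success probability at least $1-2^{-m}$.*

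Once the construction has succeeded, the guarantee holds even for failures chosen with knowledge of the tables.

### 4.3 Comparison with recomputing an oblivious routing

There is a direct way to apply Räcke's theorem to failures. A blocked packet returns to its source and tries again with the oblivious routing of $G-D$, where $D$ is the set of failures it has seen.

Each $D\subseteq F$ contributes utilization $O(\log n)\,\mathrm{OPT}(F,d)$. However, different packets see different sets $D$, and nothing relates the routings for those sets. This argument therefore gives only $O(2^f\log n)$. In Theorem 2 the repairs are linear combinations of common cycles, so the dimension $f$ replaces the number of subsets $2^f$.

## 5 Consequences for validation and design

**Transferring a certificate.** If $|F|\le f$ and $d\in\mathcal D$, then $\mathrm{OPT}_k(F,d)\le U^*_{f+k}$. The choice $k=\lfloor\varepsilon f\rfloor$ gives $\beta\le\lceil1/\varepsilon\rceil$. Theorem 1 thus implies the following.

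**Corollary 1.** *For every network as in §3.1, every $1\le f\le m$ and every $0<\varepsilon\le1$, there is a local scheme with $O(1)$-word headers such that, for every demand set $\mathcal D$,*
$$\sup_{d\in\mathcal D}\ \max_{|F|\le f}\mathrm{MLU}(F,d)\le O\big(\varepsilon^{-2}\log^3n\,\log(mC)\big)\cdot U^*_{\lfloor(1+\varepsilon)f\rfloor}.$$

Any upper bound on the validation problem, including the linear programming bound of [10], therefore yields a guarantee for local failover. Building the rules does not require solving the validation problem.

**Provisioning.** Suppose a design has $U^*_{\lfloor(1+\varepsilon)f\rfloor}\le1$. Multiply its capacities by the factor in Corollary 1 and keep the same rules. The result has MLU at most one under local failover, for any $f$ failures.

**Directed links.** The formulation in [10] uses directed links. Our upper bounds apply, with an extra factor of two, when the two directions of each link have equal capacity and fail together as one failure. Indeed, merging the two directions at most doubles the optimal utilization, and the load in one direction is at most the combined load. General directed networks admit no polylogarithmic bound, even without failures [3].

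**Other failure models.** Sub-links are covered, since parallel links are allowed. Router failures and shared risk link groups are covered only by counting each link that they remove.

## 6 Limits of local failover

The lower bound comes from a network in which the failures decide which exit of a source leads to which destination. Each packet must discover this for itself.

**Theorem 3.** *Let $f$ and $k$ be nonnegative integers with $b=f/(2k+1)\ge4$. There are a network with unit capacities and at most $b^2$ nodes, a demand $d$, and a family of failure sets with these properties:*

*(a) every $F$ in the family has $|F|\le f$ and $\mathrm{OPT}_k(F,d)\le1$;*

*(b) every local scheme has $\mathrm{MLU}(F,d)\ge b/(8\log_2b)$ for some $F$ in the family.*

*This holds even if the scheme knows $d$ and the family, and has unlimited tables and headers.*

With no failures, a local scheme is an oblivious routing, so it loses $\Omega(\log n)$ on grids [6, 24]. Hence, for $4\le f\le\sqrt n$, the best ratio to $\mathrm{OPT}(F,d)$ achievable on all networks with at most $n$ nodes lies between
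$$\Omega(\log n+f/\log f)\qquad\text{and}\qquad O(f\log n).$$
Theorem 3 also shows that the polynomial dependence on $\beta$ in Theorem 1 cannot be removed.

The lower bound concerns the benchmark $\mathrm{OPT}_k(F,d)$. It does not show that Corollary 1 needs a margin, because other sets of $f$ failures disconnect the example.

## 7 Related work

Chang et al. [10] validate designs under flexible re-routing. R3 [27], FFC [22], PCF [16] and demand-oblivious restoration [2] optimize restricted responses for a given network. We know of no general bound on their distance from flexible re-routing under many failures.

The closest congestion guarantees for local failover are those of Bankhamer, Elsässer and Schmid, for all-to-one traffic in complete graphs [4] and Clos networks [5]. Borokhovich and Schmid [8] prove load lower bounds for deterministic rules, and CASA [13] balances load over arborescences in highly connected networks. These works avoid header rewriting, which we rely on, so our results do not subsume theirs.

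For general graphs, Dory and Parter [12] bound the length of routes under unknown failures and prove an $\Omega(f)$ lower bound on stretch. Their objective does not account for packets competing for capacity.

Several of our ingredients are borrowed:

- The routing trees are Räcke's [26], and preconfigured protection cycles go back to Grover and Stamatelakis [15].
- Recording failures in the header is due to Lakshminarayanan et al. [20], and depth-first failover appears in [7].
- Chiesa et al. [11] use random switching at failed links to preserve connectivity.
- Capacity truncation is standard in multiroute flows [19] and flow interdiction [9].
- Parity tests in the cycle space are used in [12, 25].
- Proposition 3 is a continuous form of the sampling lemma for spanning forests and matroids [17, 18]. We prove it with the Margulis–Russo differentiation formula.
- The graph in Theorem 3 is built on the mesh of trees [21].

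To our knowledge, the two schemes and the bounds in Theorems 1–3 are new.

## 8 Conclusions

We have bounded the capacity that an undirected network loses by handling link failures with static local rules. With a constant-fraction margin in the number of failures, the loss is polylogarithmic and independent of that number. Measured against the optimum of each individual scenario, the worst-case loss is linear in the number of failures, up to logarithmic factors.

The results are asymptotic. Our constants are large, and detours can be long. Three questions remain open:

- Does Corollary 1 hold with a polylogarithmic factor and no margin?
- Can $\beta^2$ in Theorem 1 be reduced to $\beta$?
- Do similar bounds hold when a failed router counts as one failure?

## A Appendix

**Facts about random walks.** Consider a finite multigraph with positive edge weights, viewed as conductances. A walk leaves each node by an incident edge end chosen in proportion to its weight. A loop contributes two ends. Let $x$ be a node of weighted degree $\lambda$. We use three standard facts [23, Chapter 2].

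- **(W1)** Between leaving $x$ and first returning to it, the walk traverses an edge of weight $\omega$ at most $2\omega/\lambda$ times in expectation.
- **(W2)** It reaches another node $y$ of the same component before returning with probability $1/(\lambda R)$, where $R$ is the effective resistance between $x$ and $y$.
- **(W3)** $R\le\sum_a\phi_a^2/\omega_a$ for every unit flow $\phi$ from $x$ to $y$.

**Proof of Proposition 1.** Write $\tau=\tau_i$, $\lambda=\lambda_i$ and $\hat c_e=\min(c_e,\tau)$. In this proof, $w_g$ is computed from $\hat c$. Put $W=\sum_{h\in F}w_h$. By (1),
$$\mathbb E[w_g]\le\alpha\hat c_g,\qquad\mathbb E[W]\le\alpha f\tau\le\alpha\beta\lambda.\tag{2}$$

*Step 1: using the margin.* Call $S\subseteq V$ *light* if $\hat c(\delta(S)\setminus F)<\lambda$. The cut of a light set contains at most $k$ live links of capacity at least $\tau$. The demand $d$ remains routable with MLU at most one after these links also fail. The other live links of the cut are not truncated. Thus
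$$d(S)\le\hat c(\delta(S)\setminus F)\qquad\text{for every light }S.\tag{3}$$

If $S$ is not light, then $d'(S)\le\gamma\lambda\le\gamma\hat c(\delta(S))$. So $d'(S)\le\gamma\hat c(\delta(S))$ holds for all $S$. By (T3), for every tree,
$$\sum_{s,t}d'_{st}|P(s,t)|_g\le\gamma w_g,\qquad\sum_{s,t}d'_{st}|P(s,t)|_F\le\gamma W.\tag{4}$$

*Step 2: the electrical network.* Fix the tree and a pair $(s,t)$, and write $P=P(s,t)$. Discard the cycles that avoid $F$. From the remaining lines, delete every crossing of a failed link. This breaks them into *segments*, possibly of length zero. The tunnel has $|P|_F+1$ segments, and $Z_e$ has $|Z_e|_F$ segments.

Define a multigraph $\Gamma$ as follows. Its nodes are the routers incident to failed links, together with two new nodes $s^\circ$ and $t^\circ$ for the two ends of $P$. Each segment is an edge between its ends, with the weight of its line. The node $s^\circ$ has weighted degree $\lambda$, and the total edge weight is
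$$W+\lambda(|P|_F+1).\tag{5}$$

The edge ends at a router $v$ correspond exactly to the crossings that $v$ lists in rule 2. An excursion is therefore the random walk on $\Gamma$ from $s^\circ$, stopped when it returns to $s^\circ$ or reaches $t^\circ$.

*Step 3: the load.* By (W1), one excursion crosses $g$ at most $2|P|_g+2w_g/\lambda$ times in expectation. A round has at most $2\gamma$ excursions. By (4) and $\sum d'_{st}\le\gamma\lambda$, the load on $g$ for the given tree is at most
$$2\gamma\,(2\gamma w_g+2\gamma w_g)=8\gamma^2w_g.$$
Together with (2), this proves (a).

*Step 4: little demand is badly connected.* By (T1), the relation "$P(u,v)$ avoids $F$" is an equivalence relation on $V$. Call its classes *pieces*. Call a pair *bad* if some light union of pieces separates it. We claim that the bad pairs have total demand at most $2W$.

Form a graph whose nodes are the pieces and whose edges are the live links between different pieces, with capacities $\hat c$. Each such link $e$ has $|Z_e|_F\ge1$, so the total capacity is at most $W$.

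Take a Gomory–Hu tree of this graph [14]. Each of its edges defines a minimum cut between that edge's two ends, and these cuts include a minimum cut for every pair of nodes. Every bad pair is therefore separated by a light cut of the Gomory–Hu tree.

Root that tree. The cut of the edge from a node to its parent has capacity at most the weighted degree of the node. Hence the capacities of all these cuts sum to at most $2W$. Applying (3) to the light ones proves the claim.

*Step 5: the other pairs have small resistance.* Suppose $(s,t)$ is not bad. We show that every cut of $\Gamma$ between $s^\circ$ and $t^\circ$ has weight at least $\lambda$.

Assume instead that a node set $K$, with $s^\circ\in K$ and $t^\circ\notin K$, has cut weight less than $\lambda$. Let $J$ be the set of failed links with exactly one end in $K$. Define
$$S=\{v\in V:|P(s,v)|_J\text{ is even}\}.$$
By (T2), $S$ separates $u$ from $v$ exactly when $|P(u,v)|_J$ is odd. In particular, $S$ is a union of pieces.

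Segments of $P$ have weight $\lambda$, so none of them has exactly one end in $K$. As we follow $P$ from $s^\circ$ to $t^\circ$, membership in $K$ thus changes exactly at the crossings of $J$. Hence $|P|_J$ is odd, and $S$ separates $s$ from $t$.

Now let $e\in\delta(S)$ be live. Then $|Z_e|_J$ is odd. Membership in $K$ changes an even number of times around the closed walk $Z_e$. So some segment of $Z_e$ has exactly one end in $K$, and it contributes $\hat c_e$ to the cut. Summing over $e$ gives $\hat c(\delta(S)\setminus F)<\lambda$. This makes $(s,t)$ bad, a contradiction.

By the max-flow min-cut theorem, $\Gamma$ has a flow of value $\lambda$ from $s^\circ$ to $t^\circ$ that puts at most $\omega_a$ on each edge $a$ of weight $\omega_a$. Divide this flow by $\lambda$. Then (W3) gives $R\le\sum_a\omega_a/\lambda^2$. By (W2) and (5), the success probability $p$ of an excursion satisfies
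$$1/p\le W/\lambda+|P|_F+1.$$

*Step 6: the undelivered demand.* Given the tree, excursions are independent. A pair that is not bad fails all $2\gamma$ of them with probability $(1-p)^{2\gamma}\le1/(2\gamma p)$. By Step 4 and (4), the expected undelivered demand for the given tree is at most
$$2W+\frac1{2\gamma}\sum_{s,t}d'_{st}\Big(\frac W\lambda+|P(s,t)|_F+1\Big)\le2W+\frac{\gamma W+\gamma W+\gamma\lambda}{2\gamma}=3W+\frac\lambda2.$$
By (2), its expectation over the tree is at most $3\alpha\beta\lambda+\lambda/2\le\gamma\lambda/2$. This proves (b). ∎

**Proof of Theorem 1.** The claim is trivial if $d=0$ or the benchmark is infinite. Otherwise, both sides scale linearly with $d$, so we may assume $\mathrm{OPT}_k(F,d)=1$. The total demand is then at most $c(E)\le\gamma\lambda_0$.

Let $d^{(i)}_{st}$ be $d_{st}$ times the probability that a packet from $s$ to $t$ enters round $i$. Each round uses fresh randomness, and $\lambda_{i+1}=\lambda_i/2$. By Proposition 1(b) and induction, $d^{(i)}$ has total at most $\gamma\lambda_i$. This tends to zero, so every pair with positive demand is delivered with probability one.

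By Proposition 1(a), the load on $g$ over all rounds is at most
$$8\gamma^2\alpha\sum_{i\ge0}\min(c_g,\tau_i)\le8\gamma^2\alpha\,(Lc_g+2)\le512\,\alpha^3\beta^2(L+2)\,c_g.$$
The tables consist of $L+1$ distributions of polynomial size. Each header field has polynomially many possible values, so it fits in one word. ∎

**Proof of Proposition 2.** Choose $B'\subseteq B\setminus F$ with $\sigma(s,t)=\sum_{e\in B'}\sigma(e)$. Let $O$ be the set of links crossed an odd number of times in total by $P(s,t)$ and the cycles $Z_e$, $e\in B'$.

For a live link $e$, the parities with which $Z_e$ crosses the failed links are given by $\sigma(e)$. Hence $O$ contains no failed link. The cycles are closed walks, so $s$ and $t$ are the only nodes of odd degree in $O$. They therefore lie in the same component of $O$.

For the second claim, (T2) shows that being covered by $B$ is an equivalence relation on $V$. Every live path between different classes uses a live link between different classes. Those links have total capacity $u(B)$, so a flow with MLU at most one carries at most $u(B)$ between different classes. ∎

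**Proof of Proposition 3.** Enlarging $B$ cannot increase $u(B)$, and samples for increasing $\theta$ can be coupled to be nested. So $\bar u$ is nonincreasing.

Let $\langle B\rangle$ be the span of the signatures of the live links in $B$. Put $\rho(\theta)=\mathbb E\dim\langle B\rangle$ for a $\theta$-sample $B$. This is a multilinear function of the probabilities $p_e=1-\exp(-\theta c_e)$ of the live links, and
$$\frac{\partial\rho}{\partial p_e}=\Pr\big[\sigma(e)\notin\langle B\setminus\{e\}\rangle\big],\qquad\frac{dp_e}{d\theta}=c_e(1-p_e).$$
The event $\sigma(e)\notin\langle B\rangle$ occurs exactly when $e\notin B$ and $\sigma(e)\notin\langle B\setminus\{e\}\rangle$. These two conditions are independent. Therefore
$$\rho'(\theta)=\sum_{e\notin F}c_e\Pr\big[\sigma(e)\notin\langle B\rangle\big]=\bar u(\theta).$$
The claim follows from $\rho(0)=0$ and $\rho\le|F|$. ∎

**Proof of Proposition 4.** Fix a tree, a set $F$ and a link $g$, and consider a random schedule.

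For $1\le i\le L$ we have $\Pr[e\in B_i]\le\theta_ic_e$. For $i=L$ this holds because $\theta_L\ge1$. Thus $\mathbb E[A_i]\le\theta_iw_g$.

For $0<j<L$, monotonicity gives $\theta_j\bar u(\theta_j)\le2\int_{\theta_{j-1}}^{\theta_j}\bar u$. Also $\theta_0u(B_0)\le1$. Since $B_i$ and $B_{i-1}$ are independent, Proposition 3 yields
$$\mathbb E[Y]\le2w_g\sum_{j=0}^{L-1}\theta_j\,\mathbb E[u(B_j)]\le(4|F|+2)w_g.$$

Put $\kappa=8m$. Call a schedule *regular* if, for $0<i<L$, the set $B_i$ omits every link with $\theta_ic_e<1/\kappa$ and contains every link with $\theta_ic_e>\kappa$. Fix a link and sum over $i$. The first condition fails with probability at most $2/\kappa$, by a geometric series. So does the second, using $\exp(-x)\le1/x$.

A random schedule is thus regular with probability at least $1-4m/\kappa=1/2$. Consequently,
$$\mathbb E[Y\mid\text{regular}]\le(8|F|+4)w_g.$$

In a regular schedule, every $e\in B_i$ has $\kappa\theta_ic_e\ge1$, so $A_i\le\kappa\theta_iw_g$. Every link counted by $u(B_j)$ lies outside $B_j$, so $u(B_j)\le m\kappa/\theta_j$. These bounds also hold for $i=L$ and $j=0$. Hence
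$$0\le Y/w_g\le\Delta,\qquad\text{where }\Delta=2Lm\kappa^2.$$

Let $N$ be the number of trees in the distribution. Draw $M=\Delta^2(m+\lceil\ln(mN)\rceil)$ independent regular schedules by rejection sampling. By Hoeffding's inequality, the average of $Y/w_g$ exceeds $8|F|+5$ with probability at most $\exp(-2M/\Delta^2)$. There are $N2^mm$ choices of tree, failure set and link. The probability that the bound fails for any of them is at most $2^m\exp(-2m)\le2^{-m}$. ∎

**Proof of Theorem 2.** Use a list of schedules with the property in Proposition 4, and put $f=|F|$.

*Number of searches.* A search starts only if $H_i\setminus D$ contains a path from $s$ to $t$. If the search is unsuccessful, some link of that path leaves the final set of visited nodes. The search tried this link, so it has failed, and it was not in $D$ when the search began. Each unsuccessful search therefore enlarges $D$, and there are at most $f+1$ searches.

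A search crosses each link at most twice and makes at most $2(n-1)$ hops. This gives the bound on hops. Since $H_L=E$, the packet is delivered whenever a live path exists.

*Load.* As before, we may assume $\mathrm{OPT}(F,d)=1$. Fix a tag. A search in stage $i$ crosses $g$ only if $g\in H_i$, so it does so at most $2|P(s,t)|_g+2A_i$ times. Note that $A_0=0$.

By Proposition 2, a pair covered by $B_{i-1}$ is delivered by the end of stage $i-1$. The demand reaching stage $i$ is therefore at most $u(B_{i-1})$. Applying (T3) with $\gamma=1$, the load on $g$ is at most
$$2(f+1)\sum_{s,t}d_{st}|P(s,t)|_g+2\sum_{i=1}^LA_i\,u(B_{i-1})\le2(f+1)w_g+2Y.$$
Averaging over the list gives at most $(18f+12)w_g$. Averaging over the tree and using (1) gives the stated bound.

*Locality.* Each router stores the network, the trees and the list. On receiving a packet, it replays the algorithm from the beginning, up to the recorded hop count. In the replay, it treats a tried link as failed exactly when that link appears in the header. This reproduces the true history, because a link tried so far has failed if and only if it was recorded.

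The router then continues the algorithm until the next hop is determined. Every link tried in this continuation is incident to the router, so its status is known. The header consists of at most $f$ link names and $O(1)$ further words. ∎

**Proof of Theorem 3.** Let $r$ be the largest power of two with $2r\log_2r\le b$. Then $2\le r\le b/2$. Maximality gives $4r\log_2(2r)>b$, so $r>b/(4\log_2b)$.

*The network.* Take nodes $x_{ij}$ for $1\le i,j\le r$. For each $i$, build a complete binary *row tree* with root $a_i$ and leaves $x_{i1},\dots,x_{ir}$. For each $j$, build a complete binary *column tree* with root $t_j$ and leaves $x_{1j},\dots,x_{rj}$. The trees share only leaves. Add a source $s$ adjacent to every $a_i$. There are $3r^2-2r+1\le b^2$ nodes.

Replace every edge by a bundle of $2k+1$ parallel links of unit capacity. The demand is $k+1$ from $s$ to each $t_j$.

*The failures.* For a permutation $\pi$, let *leg* $i$ be the path from $s$ to $a_i$, down the row tree to $x_{i,\pi(i)}$, and up the column tree to $t_{\pi(i)}$. The legs meet only at $s$.

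Each internal tree node on a leg has one child bundle that is not on the leg. Let $F_\pi$ consist of all links in these bundles. Then
$$|F_\pi|=(2k+1)\cdot2r\log_2r\le f.$$
The live component of $s$ is exactly the union of the legs. After any $k$ further failures, each bundle on a leg retains at least $k+1$ links. Thus $\mathrm{OPT}_k(F_\pi,d)\le1$, which proves (a).

*The load.* We may assume that the scheme delivers with probability one under every $F_\pi$, since otherwise its MLU is infinite. Choose $\pi$ uniformly at random. Consider a packet for $t_j$, and condition on the scheme's random bits, which are independent of $\pi$.

All links at $s$ are live. What the other routers on leg $i$ can observe depends only on $\pi(i)$. Suppose the packet has entered $q$ distinct legs, none leading to $t_j$. Given its history, the next new leg that it enters leads to $t_j$ with probability $1/(r-q)$. The number of distinct legs entered, up to and including the correct one, is therefore uniform on $\{1,\dots,r\}$.

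Each wrong leg costs at least two crossings of links at $s$, and the correct leg costs at least one. The packet thus crosses these links at least
$$2\cdot\frac{r+1}2-1=r$$
times in expectation.

Summing over the $r$ destinations, the $r(2k+1)$ links at $s$ carry a total load of at least $r^2(k+1)$, on average over $\pi$. For some $\pi$, one of them has load at least
$$\frac{r(k+1)}{2k+1}>\frac r2>\frac b{8\log_2b}.$$
This proves (b). ∎
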